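# The Computational Limit of Unbiased Alignment with Noisy Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-corrected losses for reward modeling and direct preference optimization promise the clean solution given only a bound on the flip rates, even when the rates vary across examples. This promise concerns the global minimizer of a non-convex objective. We determine exactly how much of it an efficient statistical query learner can keep. Consider linear rewards with a margin, $n$ responses and one comparison per prompt, and unknown flip rates in $[\eta_-,\eta_+]$. Let $a=(\eta_+-\eta_-)/(1-\eta_+-\eta_-)$. We give a polynomial-time algorithm whose ranking inverts each pair of positions with probability at most $a+\epsilon$. If the flip rate depends only on the prompt, this ranking is also the true one or its exact reverse on almost all prompts. Conversely, every distribution of errors consistent with these guarantees can be hidden from all efficient statistical query learners. The best efficient value of every ordinal objective is therefore the value of an explicit game. In particular, a true win rate bounded away from $1/2$ can be guaranteed if and only if $a<1/2$. This fails when the flip rates range between 20% and 40%.

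## 1 Introduction

Language models are aligned by fitting a reward model or a policy to pairwise comparisons (Ouyang et al., 2022; Rafailov et al., 2023). Many of these comparisons are mislabeled, with reported rates between 20% and 40% (Gao et al., 2024). A known, constant flip rate can be corrected exactly (Chowdhury et al., 2024). In practice the rate is unknown, and it changes with the prompt and the responses.

Wang et al. (2026) address this with their URM and UDPO losses. Both apply
$$\ell_{\hat a}(\Delta)=-\log\frac{e^{\Delta}+\hat a}{e^{\Delta}+1}$$
to the reward margin $\Delta$. The loss is *downward compatible*: its pointwise minimizer is the clean preference whenever the flip rate is at most $\hat a/(1+\hat a)$. They conclude that one upper bound on the rates is enough to handle instance-dependent noise. The loss is non-convex, however, and all examples share the model's parameters. This leaves the question that matters for training: **when only the range of the flip rates is known, what can be learned efficiently about the true preferences?**

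We answer this question for linear rewards in the statistical query (SQ) model. The noise range enters the answer only through the *residual noise ratio*
$$a=\frac{\eta_+-\eta_-}{1-\eta_+-\eta_-}.\tag{1}$$
For $\eta_-=0$, this is the parameter $\eta_+/(1-\eta_+)$ of the URM loss.

For pair-dependent noise, an efficient learner can rank the responses so that every pair of positions is inverted with probability at most $a$. Nothing more can be guaranteed. Every joint distribution of inversions that obeys these bounds arises in an instance whose labels look independent of the prompt.

For prompt-dependent noise, which is the model of Wang et al. (2026), much more is recoverable. An efficient learner finds the entire ranking up to reversal. The one remaining bit per prompt is wrong with probability at most $a$, and again nothing more can be guaranteed.

The paper makes four contributions.

- We give a polynomial-time reward learner with the guarantees above (Theorem 4.3).
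- We prove a matching lower bound for every admissible error distribution (Theorem 4.5). Together, the two results give the exact efficient value of every objective that depends on the true ranking (Theorem 4.6).
- We derive sharp thresholds. The win rate can be improved exactly when $a<1/2$. Under pair-dependent noise, the best of $n$ responses can be identified better than by chance exactly when $a<1/n$.
- We show that the obstacle is purely computational and that the win-rate threshold persists for stochastic Bradley–Terry preferences. The mean reward, in contrast, can be improved for every $a<1$.

## 2 Related Work

**Alignment with Noisy Preferences.** Chowdhury et al. (2024) debias DPO for a known constant flip rate. The losses of Wang et al. (2026) are forward corrections in the sense of Patrini et al. (2017). Their guarantees describe minimizers and do not address the cost of finding them.

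**Learning with Massart Noise.** With two responses and $\eta_-=0$, our problem is that of learning halfspaces with Massart noise of rate $\eta=\eta_+$. Polynomial-time algorithms reach error $\eta+\epsilon$ on the *noisy* labels (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). Building on Diakonikolas and Kane (2022), Nasser and Tiegel (2022) show that this is optimal for SQ learners. Hardness of order $\eta$ also holds under a lattice assumption (Diakonikolas et al., 2022).

Alignment is judged on the *true* labels, a criterion also tracked by Diakonikolas et al. (2021). The results above place the optimal true error between $\eta$ and $\eta/(1-\eta)$. At $\eta=0.4$ they do not decide whether guessing can be beaten. Our two-response case gives the value $\min\{\eta/(1-\eta),1/2\}$.

We use two ideas from this literature. The first update in our algorithm is that of Chandrasekaran et al. (2024). Our hard instances have a periodic center and a noisy tail, as in Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). The recovery up to reversal, the hiding of arbitrary mixtures of rankings, and the resulting characterization are new, to our knowledge.

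**Rankings and Hidden Context.** Linear rankings can be learned under noise when the features are Gaussian or similarly regular (Fotakis et al., 2022; Ge et al., 2024). We allow any feature distribution with a margin. Work on hidden context and distortion studies annotators who really hold different preferences (Siththaranjan et al., 2024; Gölz et al., 2025; Brodkey et al., 2026). In our setting a single reward determines all preferences, yet an efficient learner faces a mixture of rankings that it cannot separate.

## 3 Preliminary

**Rewards and Rankings.** A prompt $x\sim\mathcal D$ comes with $n\ge2$ responses, indexed by $[n]$. The reference policy is uniform on them. Known features $\phi(x,i)\in\mathbb R^d$ satisfy $\|\phi(x,i)-\phi(x,j)\|\le1$. The true reward is $r^*(x,i)=\langle w^*,\phi(x,i)\rangle$ with $\|w^*\|\le1$. The rewards of any two responses to a prompt differ by at least a known margin $\gamma>0$.

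A ranking is a permutation $\tau\in S_n$, where $\tau(i)$ is the rank of response $i$ and rank 1 is best. The true ranking at $x$ is $\tau_x$. We write $\mathrm{id}$ for the identity and $\mathrm{rev}$ for its reverse. There are $K=\binom n2$ pairs $e=(i,j)$ with $i<j$. We set $s_e(\tau)=\operatorname{sign}(\tau(j)-\tau(i))$, and say that $\tau$ *inverts* $e$ if $s_e(\tau)=-1$.

**Noisy Preference Model.** An example consists of a fresh prompt $x$, a uniform pair $e$, and a label $Y\in\{\pm1\}$ with
$$\mathbb E[Y\mid x,e]=(1-2\eta(x,e))\,s_e(\tau_x),\qquad \eta(x,e)\in[\eta_-,\eta_+].$$
The learner knows $0\le\eta_-\le\eta_+<1/2$ but not the function $\eta$. We call this noise *pair-dependent*, and *prompt-dependent* if $\eta(x,e)$ does not depend on $e$. As in Wang et al. (2026), clean preferences are deterministic. Section 4.4 treats stochastic ones. We write
$$c_-=1-2\eta_+,\qquad c_+=1-2\eta_-,\qquad\text{so that}\qquad a=\frac{c_+-c_-}{c_++c_-}.$$

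**Efficient Learners.** An SQ learner (Kearns, 1998) adaptively submits functions $\chi(x,e,Y)\in[-1,1]$ and receives each expectation up to an additive tolerance. We call it *efficient* if the number of queries and the inverse tolerance are polynomial in $d$ and $1/\gamma$, with the other parameters fixed. This covers gradient methods on any loss and any polynomial-size model, provided that their gradients are polynomially bounded and they tolerate inverse-polynomial gradient errors. It also covers learners that choose which pair to compare. Our algorithms run in polynomial time from samples as well.

**Ordinal Objectives.** An objective is a set of actions with a bounded payoff $U(\alpha,\tau)$, which we scale to $[0,1]$ in proofs. It must not depend on the names of the responses. That is, for every action $\alpha$ and every $\sigma\in S_n$, some action $\alpha^\sigma$ satisfies $U(\alpha^\sigma,\tau)=U(\alpha,\tau\circ\sigma)$ for all $\tau$. An action may be a response, a policy, a shortlist or a ranking. The learner outputs any randomized rule $x\mapsto\alpha(x)$ and earns $\mathbb E\,U(\alpha(x),\tau_x)$.

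## 4 The Limit of Efficient Alignment

Two sets of distributions on $S_n$ describe the answer:
$$\mathcal H_{\rm pair}=\{\nu:\ \nu(s_e=-1)\le a\ \text{ for every pair } e\},$$
$$\mathcal H_{\rm prompt}=\{(1-p)\,\delta_{\rm id}+p\,\delta_{\rm rev}:\ 0\le p\le a\}.$$
We write $\mathcal H$ for the set that matches the noise model. All proofs are in Appendix A.

### 4.1 Efficient Ranking Recovery

Fix $w$ with $\|w\|\le1$. Sort the responses by decreasing $\langle w,\phi(x,\cdot)\rangle$, breaking ties by index, and let $\sigma_{w,x}(k)$ be the response in position $k$. The *error distribution* $\nu_w$ is the law of $\tau_x\circ\sigma_{w,x}$. A perfect model has $\nu_w=\delta_{\rm id}$.

For a pair of positions $e=(k,l)$ with $k<l$, define
$$z_e=\phi(x,\sigma_{w,x}(k))-\phi(x,\sigma_{w,x}(l)),\qquad u_e=\langle w,z_e\rangle\ge0,\qquad v_e=\langle w^*,z_e\rangle.$$
Let $m_e(x)$ be the mean label of this comparison, oriented so that $+1$ favors position $k$.

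**Limiting Inversions.** A correct model has $\mathbb E\,m_e\ge c_-$. This condition can be tested. If it holds, inversions are limited, and if it fails, we obtain a direction toward $w^*$.

**Lemma 4.1.** *Let $g_e=\mathbb E\big[(m_e-c_-)\,\gamma z_e/(u_e+\gamma)\big]$. Then*
$$\nu_w(s_e=-1)\le a+\frac{c_--\mathbb E\,m_e}{c_++c_-},\qquad \langle g_e,w^*-w\rangle\ge\gamma\,(c_--\mathbb E\,m_e).$$

The second inequality is that of Chandrasekaran et al. (2024), applied to a pair chosen by the current model.

**Recovery up to Reversal.** Under prompt-dependent noise, two pairs of positions have the same mean label unless exactly one of them is inverted. Subtracting their labels therefore isolates the prompts on which they disagree. The subtraction is linear, so one comparison per prompt suffices to estimate it. Let $o=(1,2)$.

**Lemma 4.2.** *Suppose the noise is prompt-dependent, and let*
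$$h_e=\mathbb E\left[(m_e-m_o)\,\frac{(u_o+\gamma/2)\,z_e-(u_e+\gamma/2)\,z_o}{u_e+u_o+\gamma}\right].$$
*Then*
$$\nu_w(s_e\ne s_o)\le\frac{\|h_e\|}{2c_-\gamma},\qquad \langle h_e,w^*-w\rangle\ge\frac\gamma2\,\|h_e\|.$$

**The Algorithm.** Given $\epsilon\in(0,1)$, set $\kappa=\epsilon c_-\gamma/(3K)$ and $w=0$. Repeat the following steps.

1. Estimate every $\mathbb E\,m_e$, $g_e$ and $h_e$ to within $\gamma\kappa/8$ in norm.
2. If the estimate of some $\mathbb E\,m_e$ is below $c_--2\kappa$, let $g$ be the estimate of $g_e$.
3. Otherwise, if the noise is prompt-dependent and the estimate of some $h_e$ has norm above $2\kappa$, let $g$ be that estimate.
4. If neither case applies, return $w$. Otherwise replace $w$ by the projection of $w+\frac{\gamma\kappa}{36}g$ onto the unit ball.

**Theorem 4.3.** *The algorithm stops after at most $144/(\gamma\kappa)^2$ updates. The error distribution $\nu_{\hat w}$ of its output is within total variation distance $\epsilon$ of $\mathcal H$. It is an efficient SQ learner. From samples, it succeeds with probability $1-\delta$ in time $\operatorname{poly}(n,d,1/\gamma,1/\epsilon,1/c_-,\log(1/\delta))$.*

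### 4.2 Hiding Rankings in Noise

We now show that every member of $\mathcal H$ can be forced on the learner. Suppose a mixture of rankings inverts each pair with probability less than $a$. We can then choose flip rates so that its average labels imitate the single ranking $\mathrm{id}$ under constant noise. The difficulty is to realize the mixture with one linear reward while hiding which ranking belongs to which prompt.

We let a hidden integer statistic $t$ of the prompt cycle through the rankings inside a window, and use $\mathrm{id}$ outside it. A short window keeps the reward of low degree, but its edges create low frequencies that a learner could detect. The next lemma removes these frequencies by slightly changing the flip rates.

**Lemma 4.4.** *Let $\tau_0,\dots,\tau_{q-1}$ be rankings such that each pair is inverted by a fraction less than $a$ of them. There are constants $\mu\in(c_-,c_+)$ and $\theta\in(0,\pi/q]$ with the following property. Let $I\subset\mathbb Z$ be any interval whose size $L$ is a multiple of $q$. Set $\tau[t]=\tau_{t\bmod q}$ for $t\in I$, and $\tau[t]=\mathrm{id}$ otherwise. Then there are functions $F_e:\mathbb Z\to\mathbb R$ such that:*

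1. *$s_e(\tau[t])\,(\mu+F_e(t))\in[c_-,c_+]$ for all $t$ and $e$;*
2. *$F_e(t)=\int e^{\mathrm i\omega t}\,d\lambda_e(\omega)$ for a complex measure $\lambda_e$ on $\{\theta\le|\omega|\le\pi\}$ of total variation at most $2L$;*
3. *if every $\tau_k$ is $\mathrm{id}$ or $\mathrm{rev}$, then $F_e$ does not depend on $e$.*

**Theorem 4.5.** *Fix $n$, either noise model with $a>0$, any $\nu\in\mathcal H$, and $\epsilon>0$. There is $\kappa_0>0$ such that, for every large $M$, some family of instances has the following properties.*

1. *All instances share their prompt distribution and features, and $d/\gamma\le\exp(O(\sqrt M\log M))$.*
2. *Take any objective with payoffs in $[0,1]$ and any learner that makes at most $e^{\kappa_0M}$ queries of tolerance at least $e^{-\kappa_0M}$. On some instance and for some valid query answers, with probability $1-e^{-\Omega(M)}$ the learner earns at most*
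$$\sup_\alpha\ \mathbb E_{\tau\sim\nu}\,U(\alpha,\tau)+\epsilon.$$

In other words, the learner does no better than someone who knows $\nu$ and never reads the prompt. With $N=d/\gamma$, the complexity bound is $\exp(\Omega((\log N/\log\log N)^2))$, which exceeds every polynomial.

### 4.3 The Exact Value of Every Ordinal Objective

The two theorems match, which gives our main result.

**Theorem 4.6.** *Fix $n$, either noise model, and an ordinal objective. Let*
$$V=\min_{\nu\in\mathcal H}\ \sup_\alpha\ \mathbb E_{\tau\sim\nu}\,U(\alpha,\tau).$$
*For every $\epsilon>0$, some efficient learner earns at least $V-\epsilon$ on all instances. No efficient learner earns $V+\epsilon$ with constant probability on all instances. The positive result only post-processes the ranking of Theorem 4.3, so one training algorithm is optimal for all objectives.*

**Win Rate.** Let $W(\pi,\tau)$ be the true win rate of a policy $\pi$ against the reference policy, counting identical responses as half a win.

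**Corollary 4.7.** *In both noise models, the optimal efficient win rate is*
$$V=\frac12+(1-2a)_+\,\frac{n-1}{2n}.$$
*For the objective $W-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ with $\beta>0$, it is optimal to give position $k$ a probability proportional to $\exp(-(1-2a)_+\,k/(n\beta))$.*

Improvement is therefore possible exactly when $3\eta_+-\eta_-<1$. If only an upper bound is known, the threshold is $\eta_+=1/3$. The range from 20% to 40% lies exactly on the threshold.

**Best-of-$n$ Selection.** The two noise models have the same win rate, but they differ sharply on other objectives.

**Corollary 4.8.** *Consider the probability that a list of $k<n$ responses contains the best one. Under pair-dependent noise, $V=1-(n-k)\min\{a,1/n\}$. Under prompt-dependent noise, $V=1-\min\{a,1/2\}$ for $k=1$, and $V=1$ for $k\ge2$.*

Table 1 evaluates these formulas. The loss comes from uncertainty about the rate: a constant rate of 40% costs nothing in this limit, while rates between 0% and 5% can make best-of-20 selection no better than guessing.

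*Table 1: Optimal worst-case values (%) for efficient learners with $n=20$. Unlimited computation attains the first row for every noise range.*

| Flip rates | $a$ | Win rate | Finds the best (prompt-dependent) | Finds the best (pair-dependent) |
|---|---|---|---|---|
| exactly 40% | 0 | 97.5 | 100 | 100 |
| 0–1% | 1/99 | 96.5 | 99.0 | 80.8 |
| 0–5% | 1/19 | 92.5 | 94.7 | 5.0 |
| 0–20% | 1/4 | 73.8 | 75.0 | 5.0 |
| 20–40% | 1/2 | 50.0 | 50.0 | 5.0 |

### 4.4 Further Theoretical Analysis

**Downward Compatibility.** The data do determine the true ranking, and the global URM minimizer finds it. Let $\mathcal L(w)$ be the expectation of $\ell_{\hat a}(Y\langle w,\phi(x,i)-\phi(x,j)\rangle)$ over a noisy example with $e=(i,j)$. Let $H_{\rm bin}$ be the binary entropy.

**Proposition 4.9.** *Let $\hat a=\hat\eta/(1-\hat\eta)$, where $0<\hat\eta<1/2$ and $\hat\eta\ge\eta_+$. For every $w$ and every $R>0$, the probability that $w$ misorders a random pair is at most*
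$$\frac{\mathcal L(w)-\min_{\|w'\|\le R}\mathcal L(w')+e^{-R\gamma}}{\log2-H_{\rm bin}(\hat\eta)}.$$

The loss is 1-Lipschitz. By the standard Rademacher bound, its empirical minimizer over this ball has expected excess risk $O(R/\sqrt T)$ on $T$ examples. Polynomially many examples thus suffice for any accuracy. Combined with Corollary 4.7, the proposition also shows that whenever $a>0$, no efficient learner minimizes the URM loss to within a small enough constant on all instances.

**Stochastic Preferences.** Now drop the margin, and apply the flips to Bradley–Terry preferences with a known inverse temperature $B\ge1$:
$$\mathbb E[Y\mid x,e]=(1-2\eta(x,e))\,\psi\big(r^*(x,i)-r^*(x,j)\big),\qquad\psi(v)=\tanh(Bv/2).$$
Efficiency now means polynomial in $d$ and $B$. Let $G_{\rm win}$ and $G_{\rm rew}$ be a policy's gains over the reference policy in true win rate and in mean reward. Stars denote the gains of always choosing the best response.

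**Theorem 4.10.** *In this model, Theorem 4.5 holds with $B=\exp(O(\sqrt M\log M))$. Moreover, for every $\epsilon>0$, each of the following guarantees is attained by an efficient learner:*
$$G_{\rm win}\ge\frac{(1-2a)_+}{n-1}\,G^*_{\rm win}-\epsilon,\qquad\qquad G_{\rm rew}\ge\frac{1-a}{1+(n-1)a}\,G^*_{\rm rew}-\epsilon.$$

A constant fraction of the win-rate gain is thus efficiently attainable exactly when $a<1/2$, and the first factor is optimal for $n=2$. Beyond the threshold, a learner can still raise the mean reward, although it cannot guarantee to win more often than it loses.

## 5 Conclusion

A bound on instance-dependent flip rates is statistically sufficient for unbiased alignment, but it is not sufficient for efficient SQ learning. We identified exactly which errors such a learner cannot avoid, and gave one algorithm that is optimal for every ordinal objective.

The results have limits. The lower bound is quasi-polynomial, holds in the SQ model, and concerns worst-case features with one comparison per prompt. We do not prove hardness for all polynomial-time algorithms. In Theorem 4.10, we do not know whether the reward factor is optimal, or whether the win-rate factor is optimal for $n>2$.

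## Impact Statement

This work is theoretical. It shows that accuracy on noisy held-out comparisons need not certify any gain in true win rate, which is relevant to the evaluation of aligned models.

## References

- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- Brodkey, J., Tamez, R., and Roth, A. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
- Chandrasekaran, G., Kontonis, V., Stavropoulos, K., and Tian, K. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024. arXiv:2501.09851.
- Chen, S., Koehler, F., Moitra, A., and Yau, M. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. NeurIPS, 2020.
- Chowdhury, S. R., Kini, A., and Natarajan, N. Provably robust DPO: Aligning language models with noisy feedback. ICML, 2024.
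- Diakonikolas, I., Gouleakis, T., and Tzamos, C. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.
- Diakonikolas, I., Impagliazzo, R., Kane, D., Lei, R., Sorrell, J., and Tzamos, C. Boosting in the presence of Massart noise. COLT, 2021.
- Diakonikolas, I. and Kane, D. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.
- Diakonikolas, I., Kane, D., Manurangsi, P., and Ren, L. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.
- Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. Linear label ranking with bounded noise. NeurIPS, 2022.
- Gao, Y., Alon, D., and Metzler, D. Impact of preference noise on the alignment performance of generative language models. COLM, 2024.
- Ge, L., Juba, B., and Vorobeychik, Y. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.
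- Gölz, P., Haghtalab, N., and Yang, K. Distortion of AI alignment: Does preference optimization optimize for preferences? NeurIPS, 2025.
- Kakade, S., Kalai, A., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
- Kearns, M. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.
- Nasser, R. and Tiegel, S. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.
- Ouyang, L., et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.
- Patrini, G., Rozza, A., Menon, A., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. CVPR, 2017.
- Rafailov, R., et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. Distributional preference learning: Understanding and accounting for hidden context in RLHF. ICLR, 2024.
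- Wang, J., Liu, X., Zhou, X., Liu, H., and Li, H. Unbiased alignment for large language models with noisy preferences. ICML, 2026. arXiv:2607.03248.

## A Proofs

### Proof of Lemma 4.1

We have $s_e(\tau_x\circ\sigma_{w,x})=\operatorname{sign}v_e$ and $m_e\operatorname{sign}v_e\in[c_-,c_+]$. With $p=\nu_w(s_e=-1)$, this gives $\mathbb E\,m_e\le(1-p)c_+-pc_-$. Rearranging yields the first claim.

If $v_e\ge\gamma$, then $m_e\ge c_-$. If $v_e\le-\gamma$, then $m_e<c_-$. In both cases $(m_e-c_-)(v_e+\gamma)\ge0$. Hence
$$\langle g_e,w^*-w\rangle=\gamma\,\mathbb E\left[(m_e-c_-)\Big(\frac{v_e+\gamma}{u_e+\gamma}-1\Big)\right]\ge\gamma\,(c_--\mathbb E\,m_e).\qquad\square$$

### Proof of Lemma 4.2

Let $y$ be the vector-valued fraction in the definition of $h_e$. It is a convex combination of $z_e$ and $-z_o$, so $\|y\|\le1$. Also,
$$|\langle w,y\rangle|=\frac\gamma2\cdot\frac{|u_e-u_o|}{u_e+u_o+\gamma}\le\frac\gamma2.$$

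If $v_e$ and $v_o$ have the same sign, then $m_e=m_o$, because the two pairs share a flip rate. Otherwise $m_e-m_o$ has the sign of $v_e$ and magnitude at least $2c_-$. In that case $v_e$ and $-v_o$ have the same sign, so $\langle w^*,y\rangle$ has the sign of $v_e$ and magnitude at least $\gamma$.

Put $D=\mathbb E|m_e-m_o|$. These facts give
$$D\ge2c_-\,\nu_w(s_e\ne s_o),\qquad \gamma D\le\langle h_e,w^*\rangle\le\|h_e\|\le D,\qquad\langle h_e,w\rangle\le\gamma D/2.$$
The first claim follows from the first two relations. The second follows from $\langle h_e,w^*-w\rangle\ge\gamma D/2\ge\gamma\|h_e\|/2$. $\square$

### Proof of Theorem 4.3

**Progress.** All estimation errors are at most $\kappa$. At an update, therefore, either $c_--\mathbb E\,m_e>\kappa$ or $\|h_e\|>\kappa$. By Lemmas 4.1 and 4.2, the exact direction has inner product at least $\gamma\kappa/2$ with $w^*-w$. Since $\|w^*-w\|\le2$, its estimate satisfies $\langle g,w^*-w\rangle\ge\gamma\kappa/4$. It also satisfies $\|g\|\le3$.

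Projection does not increase the distance to $w^*$. Each update thus reduces $\|w-w^*\|^2$ by at least
$$2\cdot\frac{\gamma\kappa}{36}\cdot\frac{\gamma\kappa}4-9\Big(\frac{\gamma\kappa}{36}\Big)^2=\frac{(\gamma\kappa)^2}{144}.$$
The initial value is at most 1, which bounds the number of updates.

**Output.** At termination, $\mathbb E\,m_e\ge c_--3\kappa$ for every $e$. Lemma 4.1 gives $\nu_{\hat w}(s_e=-1)\le a+\epsilon/(2K)$. For each $e$ in turn, move the mass in excess of $a$ from rankings that invert $e$ to $\mathrm{id}$. This never raises an inversion probability. It moves at most $\epsilon/2$ in total and ends in $\mathcal H_{\rm pair}$.

Under prompt-dependent noise we also have $\|h_e\|\le3\kappa$, so $\nu_{\hat w}(s_e\ne s_o)\le\epsilon/(2K)$. A ranking with $s_e=s_o$ for all $e$ is $\mathrm{id}$ or $\mathrm{rev}$. All other rankings together therefore have mass at most $\epsilon/2$. Moving this mass to $\mathrm{id}$ gives a member of $\mathcal H_{\rm prompt}$.

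**Estimation.** Let $\tilde Y_e$ be the oriented label if the sampled pair occupies positions $e$, and $0$ otherwise. Then $\mathbb E[K\tilde Y_e\mid x]=m_e$. Each quantity in step 1 is thus the mean of an observable vector of norm at most $2K$. It can be estimated with $d$ queries of tolerance $\gamma\kappa/(16K\sqrt d)$. Alternatively, $O(K^2(\gamma\kappa)^{-2}\log(1/\delta'))$ fresh examples estimate it with failure probability $\delta'$. A union bound over all estimates completes the proof. $\square$

### Proof of Lemma 4.4

**Matching the means.** Let $p_e<a$ be the fraction of the rankings $\tau_k$ that invert $e$. As $b^+$ and $b^-$ range over $(c_-,c_+)$, the quantity $(1-p_e)b^+-p_eb^-$ ranges over an open interval. Its left end is at most $c_-$. Its right end is $c_+-p_e(c_++c_-)$, which exceeds $c_-$.

Choose $\mu\in(c_-,c_+)$ close enough to $c_-$ to lie in all these intervals. Then choose $b_e^\pm\in(c_-,c_+)$, depending only on $p_e$, with
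$$(1-p_e)b_e^+-p_eb_e^-=\mu.$$
Take $\delta\in(0,1)$ such that $\mu$ and all $b_e^\pm$ lie in $[c_-+\delta,c_+-\delta]$, and set $\theta=\delta/q$.

Define $f_e(t)=0$ for $t\notin I$. For $t\in I$, let $f_e(t)=b_e^+-\mu$ if $s_e(\tau[t])=1$, and $f_e(t)=-b_e^--\mu$ otherwise. Then $|f_e|\le2$, and
$$s_e(\tau[t])\,(\mu+f_e(t))\in[c_-+\delta,\,c_+-\delta]\quad\text{for all }t.\tag{2}$$
On $I$, the function $f_e$ is $q$-periodic and sums to zero over each period.

**Removing low frequencies.** Let $t_0=\min I$. Summing period by period gives
$$\hat f_e(\omega):=\sum_tf_e(t)e^{-\mathrm i\omega t}=e^{-\mathrm i\omega t_0}\left[\sum_{k=0}^{q-1}f_e(t_0+k)\,(e^{-\mathrm i\omega k}-1)\right]\frac{1-e^{-\mathrm i\omega L}}{1-e^{-\mathrm i\omega q}}.$$
The bracket has modulus at most $q^2|\omega|$. For $0<|\omega|\le\pi/q$, the denominator has modulus at least $2q|\omega|/\pi$. Hence $|\hat f_e(\omega)|\le\pi q$ in this range, whatever the value of $L$. Define the real function
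$$F_e(t)=\frac1{2\pi}\int_{\theta\le|\omega|\le\pi}\hat f_e(\omega)e^{\mathrm i\omega t}\,d\omega.$$
By Fourier inversion, $|F_e-f_e|\le\frac{1}{2\pi}\cdot2\theta\cdot\pi q=\delta$. With (2), this proves the first claim. The second follows from $|\hat f_e|\le2L$. If every $\tau_k$ is $\mathrm{id}$ or $\mathrm{rev}$, then neither $p_e$ nor $s_e(\tau[t])$ depends on $e$, which gives the third. $\square$

### Proof of Theorem 4.5

Constants may depend on $n$, $\eta_\pm$, $\nu$ and $\epsilon$, but not on $M$.

**Step 1: the instances.** Replace each positive mass of $\nu$ outside $\mathrm{id}$ by a slightly smaller rational number, and give the remainder to $\mathrm{id}$. We obtain a distribution $\nu'$ within total variation $\epsilon/3$ of $\nu$ that inverts each pair with probability less than $a$. It is uniform on some list $\tau_0,\dots,\tau_{q-1}$.

Prompts are uniform on $\{0,1\}^{2M}$. For a set $S\subset[2M]$ of size $M$, let $t_S(x)=\sum_{j\in S}x_j$. By Hoeffding's inequality, there is an interval $I\subset\{0,\dots,M\}$ with $\Pr(t_S\notin I)\le\epsilon/3$ whose size $L=O(\sqrt M)$ is a multiple of $2q$. Apply Lemma 4.4. Instance $S$ has
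$$\tau_x=\tau[t_S(x)],\qquad\mathbb E[Y\mid x,e]=\mu+F_e(t_S(x)).$$
By the lemma, its flip rates lie in $[\eta_-,\eta_+]$. They depend only on the prompt if $\nu\in\mathcal H_{\rm prompt}$.

Group the coordinates into $M$ couples, and let $S$ take one coordinate from each couple according to a binary codeword. The Gilbert–Varshamov bound gives a family $\mathcal S$ of at least $e^{M/8}$ such sets, with $|S\setminus S'|\ge M/4$ for distinct members.

**Step 2: a linear reward.** Let $P_i$ be the polynomial of degree less than $L$ that equals $\tau[t](i)$ at each $t\in I$. Lagrange's formula gives $|P_i|\le A:=nLM^{L-1}$ on $[0,M]$. Let $Z(t)=\prod_{t'\in I}(t-t')$. Since $L$ is even, $Z\ge1$ at all integers outside $I$. Set
$$R_i(t)=-P_i(t)-i\,(2A+1)\,Z(t).$$
On $I$ we have $R_i(t)=-\tau[t](i)$. At the other integers of $[0,M]$ we have $R_i-R_j\ge1$ whenever $i<j$. So the values $R_i(t)$ always induce the ranking $\tau[t]$, with gaps of at least 1.

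Let $\Psi(x)$ list the $D\le(2M+1)^L$ multilinear monomials of degree at most $L$. Let $\phi(x,i)\in\mathbb R^{nD}$ contain $\Psi(x)/\sqrt{2D}$ in its $i$-th block and zeros elsewhere. These features do not depend on $S$, and their differences have norm at most 1.

On the cube, $R_i(t_S(x))$ is a multilinear polynomial of degree at most $L$ with values bounded by $M^{O(L)}$. By Möbius inversion, each coefficient is a signed sum of at most $2^L$ of these values. Hence $R_i(t_S(x))=\langle w_S,\phi(x,i)\rangle$ with $\|w_S\|\le M^{O(L)}$. Normalizing $w_S$ gives margin $\gamma\ge M^{-O(L)}$. This proves the first claim.

**Step 3: near-orthogonality.** Suppose the functions $H_e:\mathbb Z\to[-2,2]$ have representations as in Lemma 4.4(2), and put $H_S(x,e)=H_e(t_S(x))$. Take distinct $S,S'\in\mathcal S$, and condition on $e$ and on all coordinates outside $S\setminus S'$. This fixes $H_{S'}$. For $\theta\le|\omega|\le\pi$, the conditional mean of $e^{\mathrm i\omega t_S}$ has modulus
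$$|\cos(\omega/2)|^{|S\setminus S'|}\le\cos(\theta/2)^{M/4}.$$
Therefore $|\mathbb E[H_SH_{S'}]|\le\rho:=4L\cos(\theta/2)^{M/4}$.

Choose $\kappa_0\le1/32$ so small that $\xi=e^{-\kappa_0M}$ satisfies $\xi^2\ge8\rho$ for large $M$. We now use the standard SQ dimension argument (Blum et al., 1994). Fix a function $h(x,e)\in[-1,1]$, and suppose $k$ sets $S\in\mathcal S$ have $|\mathbb E[hH_S]|>\xi/2$. Sum these functions $H_S$ with suitable signs and apply Cauchy–Schwarz. This gives $k^2\xi^2/4\le4k+k^2\rho$, so
$$k\le32/\xi^2.\tag{3}$$

The bound applies to $H_e=F_e$. For each residue $j$, it also applies when every $H_e$ equals
$$E_j(t)=\mathbf 1\{t\equiv j\bmod q\}-\frac1q=\frac1q\sum_{l=1}^{q-1}e^{2\pi\mathrm il(t-j)/q},$$
because these frequencies, reduced to $[-\pi,\pi]$, have modulus at least $2\pi/q\ge\theta$.

**Step 4: the learner.** Fix the learner's random seed. Run it with exact answers from the null distribution, in which $\mathbb E[Y\mid x,e]=\mu$ everywhere. This determines $Q\le e^{\kappa_0M}$ queries and an output rule $\alpha(x)$, none of which depends on $S$. Let $\bar U_j(x)\in[0,1]$ be the mean of $U(\alpha(x),\tau_j)$ over the rule's own randomness.

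For a query $\chi$, the expectations under instance $S$ and under the null differ by $\mathbb E[h\,F_e(t_S)]$, where $h=\frac12(\chi(x,e,1)-\chi(x,e,-1))$. Call $S$ *good* if all $Q$ differences are at most $\xi/2$ in absolute value, and $|\mathbb E[\bar U_jE_j(t_S)]|\le\xi/2$ for all $j$. By (3), the fraction of sets that are not good is at most
$$32(Q+q)\,\xi^{-2}e^{-M/8}\le64\,e^{-M/32}.$$

Let the oracle return the null answer whenever it is valid, and the exact answer otherwise. On a good instance the learner then outputs $\alpha(x)$. Its payoff is at most
$$\Pr(t_S\notin I)+\sum_j\mathbb E\Big[\bar U_j\Big(\frac1q+E_j(t_S)\Big)\Big]\le\frac\epsilon3+\sup_\alpha\mathbb E_{\nu'}U(\alpha,\tau)+\frac{q\xi}2.$$
For large $M$, this is at most $\sup_\alpha\mathbb E_\nu U(\alpha,\tau)+\epsilon$. Averaging over seeds shows that some $S$ is good with probability at least $1-64e^{-M/32}$. $\square$

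### Proof of Theorem 4.6

The set $\mathcal H$ and the closed convex hull of the payoff vectors $(U(\alpha,\tau))_{\tau\in S_n}$ are compact and convex. By the minimax theorem, some finitely supported distribution $\lambda$ on actions earns at least $V-\epsilon/2$ against every $\nu\in\mathcal H$. This distribution does not depend on the data.

Run Theorem 4.3 with accuracy $\epsilon/2$. At prompt $x$, draw $\alpha\sim\lambda$ and play $\alpha^{\sigma}$ with $\sigma=\sigma_{\hat w,x}$. The payoff is $\mathbb E_{\alpha\sim\lambda,\tau\sim\nu_{\hat w}}U(\alpha,\tau)\ge V-\epsilon$.

For the converse with $a>0$, apply Theorem 4.5 to a minimizing $\nu$ with accuracy $\epsilon/2$. Every polynomial in $d/\gamma$ is $e^{o(M)}$ on those instances. If $a=0$, then $V=\sup_\alpha U(\alpha,\mathrm{id})$. This is the largest possible payoff, since $U(\alpha,\tau)=U(\alpha^\tau,\mathrm{id})$. $\square$

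### Proof of Corollary 4.7

We have
$$W(\pi,\tau)-\frac12=\frac1{2n}\sum_{i<j}(\pi_i-\pi_j)\,s_{(i,j)}(\tau).$$
Let $G(\pi)=W(\pi,\mathrm{id})-\frac12=\sum_k\pi_k\frac{n+1-2k}{2n}$.

Consider the member of $\mathcal H_{\rm prompt}\subseteq\mathcal H_{\rm pair}$ with reversal probability $\min\{a,1/2\}$. Against it, every policy has win rate $\frac12+(1-2a)_+G(\pi)$. For each $\beta\ge0$, therefore,
$$V\le\frac12+\max_\pi\big\{(1-2a)_+G(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\big\}.$$

If $a\ge1/2$, the uniform policy attains this bound against every $\nu$. If $a<1/2$, the maximizer is the stated exponential policy for $\beta>0$, and the point mass on position 1 for $\beta=0$. In both cases $\pi_i\ge\pi_j$ for $i<j$. Every $\nu\in\mathcal H_{\rm pair}$ has $\mathbb E_\nu s_e\ge1-2a$ for all $e$, so this policy earns at least the bound against every such $\nu$. $\square$

### Proof of Corollary 4.8

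Consider pair-dependent noise. The first $k$ positions miss the best response only if some pair $(1,j)$ with $j>k$ is inverted. They therefore succeed with probability at least $1-(n-k)a$. A uniformly random list succeeds with probability $k/n$. Hence $V\ge1-(n-k)p$, where $p=\min\{a,1/n\}$.

For the converse, give mass $p$ to each of the $n-1$ rankings obtained from $\mathrm{id}$ by moving one response $j\ge2$ to the top. Give the remaining mass, which is at least $p$, to $\mathrm{id}$. A pair $(i,j)$ is inverted only when $j$ is moved, so this distribution lies in $\mathcal H_{\rm pair}$. Every response is best with probability at least $p$, so every list fails with probability at least $(n-k)p$.

Under a member of $\mathcal H_{\rm prompt}$, the best response is in position 1 or $n$. This gives $V=1$ for $k\ge2$. For $k=1$, position 1 succeeds with probability at least $1-a$, and a fair choice between the two ends succeeds with probability $1/2$. Reversal probability $\min\{a,1/2\}$ shows that nothing does better. $\square$

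### Proof of Proposition 4.9

Let $C_\eta(u)=(1-\eta)\ell_{\hat a}(u)+\eta\,\ell_{\hat a}(-u)$ be the conditional risk when the correctly oriented margin is $u$. As Wang et al. (2026) observe, $C_\eta'(u)$ has the sign of
$$e^u\big(\eta-\hat a(1-\eta)\big)-(1-\eta-\eta\hat a).$$
This is negative for $\eta\le\hat\eta$, so $C_\eta$ decreases to $C_\eta(\infty)=\eta\log(1/\hat a)$. For $u\le0$ it follows that
$$C_\eta(u)-C_\eta(\infty)\ge\log\frac2{1+\hat a}+\hat\eta\log\hat a=\log2-H_{\rm bin}(\hat\eta).$$
For every $u$, we also have $0\le C_\eta(u)-C_\eta(\infty)\le\ell_{\hat a}(u)\le e^{-u}$.

Thus $\mathcal L(w)-\mathbb E\,C_{\eta(x,e)}(\infty)$ is at least $\log2-H_{\rm bin}(\hat\eta)$ times the misordering probability of $w$. At $w'=Rw^*$, the same difference is at most $e^{-R\gamma}$. Subtracting gives the claim. $\square$

### Proof of Theorem 4.10

**Hardness.** Use the rewards and flip rates of Theorem 4.5 with $B=M/\gamma$. Every pair has $|\psi|\ge1-2e^{-M}$, so every query expectation changes by at most $2e^{-M}\le\xi/2$. Good sets were defined with the bound $\xi/2$, so the null answers remain valid. Stochastic and deterministic win rates differ by at most $e^{-M}$ on these instances.

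**A common learner.** Keep the notation of Section 4.1. Now $m_e=c\,\psi(v_e)$ for some $c\in[c_-,c_+]$ that depends on the prompt and the pair. Let $g(w)$ be any vector field with $\|g\|\le\Gamma$, estimated to within $\xi'\le\Gamma$. Starting from 0, take $T$ steps along the estimates with step size $1/(2\Gamma\sqrt T)$, projecting onto the unit ball. Telescoping $\|w_t-w^*\|^2$ gives
$$\frac1T\sum_{t}\langle g(w_t),w^*-w_t\rangle\le\frac{2\Gamma}{\sqrt T}+2\xi'.\tag{4}$$
The output policy draws a uniform iterate and plays its top response. We write $\bar{\mathbb E}$ for the average over this iterate and the prompt. Both fields below have $\Gamma=2/\zeta$ for a small parameter $\zeta>0$, and are estimated as in Theorem 4.3. We omit the subscript $e$ in pointwise inequalities.

**Win rate.** The next inequality adapts the argument of Chandrasekaran et al. (2024) for generalized linear models:
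$$\frac{(m-c_-\psi(u))(v-u)}{u+\zeta}\ \ge\ c_-|\psi(v)|-m-B\zeta.\tag{5}$$
To check it, note that $\psi$ is $B/2$-Lipschitz, and consider four cases.

- If $v\ge0$, then $m\ge c_-\psi(v)$. By monotonicity, the numerator is at least $(m-c_-\psi(v))(v-u)\ge-(m-c_-\psi(v))\,u$.
- If $-\zeta<v<0$, the left side is nonnegative and the right side is not positive.
- If $v\le-(u+2\zeta)$, the left side is at least $2|m|\ge|m|+c_-|\psi(v)|$.
- If $-(u+2\zeta)<v\le-\zeta$, the left side is at least $|m|+c_-\psi(u)\ge|m|+c_-|\psi(v)|-B\zeta$.

Checking each sign of $v$ also gives
$$c_-|\psi(v)|-m\ge\frac{c_++c_-}2\,\big[(1-2a)|\psi(v)|-\psi(v)\big].$$
Apply (4) to
$$g(w)=\frac1n\sum_{e=(1,l)}\mathbb E\left[\frac{(m_e-c_-\psi(u_e))\,z_e}{u_e+\zeta}\right].$$
With $\zeta$, $\xi'$ and $1/T$ inverse-polynomially small, we obtain
$$G_{\rm win}=\frac1{2n}\sum_{l\ge2}\bar{\mathbb E}\,\psi(v_{(1,l)})\ \ge\ (1-2a)\,\frac1{2n}\sum_{l\ge2}\bar{\mathbb E}\,|\psi(v_{(1,l)})|-\epsilon.$$

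Next, $|\psi(y+y')|\le|\psi(y)|+|\psi(y')|$ for all $y,y'$. Split each of the $n-1$ gaps between the best response and another response at the response in position 1. This gives
$$G^*_{\rm win}\le(n-1)\,\frac1{2n}\sum_{l\ge2}\bar{\mathbb E}\,|\psi(v_{(1,l)})|.$$
The first guarantee follows for $a<1/2$. For $a\ge1/2$, output the reference policy.

**Reward.** We use a reweighted form of the update of Kakade et al. (2011). Let $v^+$ and $v^-$ be the positive and negative parts of $v$, and put $X=(m-c_+\psi(u))(v-u)$. We claim that
$$\frac{X}{\max\{\psi(u),\zeta\}}\ \ge\ (c_++c_-)(v^--a\,v^+)-\frac{12\zeta}{c_-}.\tag{6}$$

If $0\le v\le u$, then $X\ge0$. If $v>u$, then $m\ge c_-\psi(u)$, so $X\ge-(c_+-c_-)\psi(u)\,v$. Both cases give (6).

If $v<0$, then $X=(|m|+c_+\psi(u))(|v|+u)$. Considering $|v|\ge u$ and $|v|<u$ separately shows that $X\ge(c_++c_-)\psi(u)|v|$. This proves (6) when $\psi(u)\ge\zeta$. Suppose instead that $\psi(u)<\zeta$, and use $X\ge c_-\psi(|v|)\,|v|$.

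- If $c_-\psi(|v|)\ge2\zeta$, the left side of (6) is at least $2|v|$, which suffices.
- Otherwise $|v|\le6\zeta/c_-$, because $\psi(y)\ge y/3$ on $[0,1]$. The right side of (6) is then not positive.

This proves the claim. Now apply (4) to
$$g(w)=\frac1n\sum_{e=(k,k+1)}\Big(1-\frac kn\Big)\,\mathbb E\left[\frac{(m_e-c_+\psi(u_e))\,z_e}{\max\{\psi(u_e),\zeta\}}\right].$$
Let $A^\pm=\sum_{k<n}(1-k/n)\,\bar{\mathbb E}\,v^\pm_{(k,k+1)}$. With $\zeta$, $\xi'$ and $1/T$ inverse-polynomially small, (6) gives $A^-\le aA^++\epsilon/n$.

Telescoping the rewards along the ranking gives $G_{\rm rew}=A^+-A^-$. Hence $(1-a)A^-\le a\,G_{\rm rew}+\epsilon/n$. The same telescoping gives
$$G^*_{\rm rew}-G_{\rm rew}\le\sum_{k<n}\bar{\mathbb E}\,v^-_{(k,k+1)}\le nA^-.$$
Combining the last two bounds yields $(1-a)\,G^*_{\rm rew}\le(1+(n-1)a)\,G_{\rm rew}+\epsilon$, which implies the second guarantee. $\square$
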